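# Sharp Localization Error in Networked Average Reward MARL: A Bootstrapping Pitfall and a Multi-Step Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable actor-critic methods for networked multi-agent reinforcement learning (MARL) give each agent a temporal-difference (TD) critic on its $k$-hop neighborhood. Their premise is that, when $Q$-functions decay with distance at rate $\rho$, localization costs about $\rho^k$ per agent. We show that this premise is false and determine the true cost. For every $\rho\in(0,1)$ we construct bounded-degree networks of $n$ agents with a linear objective on which independent learning finds the best policy. On the same networks the $k$-hop actor-critic dynamics converge to the worst policy, from every initialization and for every $k$ from $2$ to order $\log n$. The worst-case gradient bias per agent is $\Theta(\rho^k\sqrt M)$, where $M$ is the neighborhood size. This gives a sharp threshold at neighborhood growth rate $\rho^{-2}$. Below it, we prove a finite-sample guarantee for the standard single-loop algorithm that is independent of $n$ and needs no critic contraction gap. On arbitrary networks, TD targets of length about $\log M/\log(1/\rho)$ restore the bias $O(\rho^k)$, and this length is asymptotically optimal.

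## 1 Introduction

Networked MARL models large systems in which each agent interacts with a few neighbors. Its main algorithm is the localized actor-critic of Qu, Wierman and Li (2022) and Qu et al. (2020). Each agent learns a critic from the states and actions within $k$ hops, then improves its policy using nearby critics. The justification is the exponential decay property: agents more than $k$ hops away change a local $Q$-function by $O(\rho^k)$.

Zhang, Murthy, Shi and Wierman (2026) gave a finite-sample analysis of this method for the average reward. They observed that the tabular $k$-hop critic is a projected Bellman fixed point with aggregation features. They also identified two obstacles to global optimality, multiagency and partial observability, and removed both with strong entropy regularization.

These guarantees leave open whether the method works with a radius independent of the network size. A typical agent's policy gradient has norm $O(1)$, while the localization error in that analysis is $O(n\rho^k)$ per agent. The bound is thus informative only for $k$ of order $\log n$ or more. Its constants also involve a critic contraction gap, which is exponentially small in the neighborhood size for a tabular critic. We therefore ask:

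> *Does exponential decay make the $k$-hop actor-critic accurate, uniformly in the number of agents?*
>
> *If not, what is its true localization error, and which critic removes the excess?*

**Contributions.**

1. We identify a third obstacle, *bootstrapping*. A TD critic uses the states it sees to predict the states it cannot see. The actors then learn to manipulate that prediction. Theorem 1 shows that this can drive every agent that has a choice to its worst action, at all radii from $2$ to order $\log n$. The example has neither of the two known obstacles.
2. We determine the worst-case bias per agent as $\Theta(\rho^k\sqrt M)$ (Theorems 2 and 4). The upper bound uses a TD inequality with sharp constant one, valid for every ergodic chain and feature class (Theorem 3). When neighborhoods grow at a rate below $\rho^{-2}$, we obtain a size-independent finite-sample guarantee (Theorem 5). That growth threshold is sharp.
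3. We show that $m$-step TD targets remove the factor $\sqrt M$ on every graph once $M\rho^m\le1/2$ (Theorem 6). Targets shorter by any constant factor do not.

## 2 Preliminaries

### 2.1 Networked Average-Reward MDP

We use the model of Qu et al. (2020) and Zhang et al. (2026). There are $n$ agents on an undirected graph. Let $N_i^k$ be the set of agents within distance $k$ of $i$. Put $M_t=\max_i|N_i^t|$ and $M=M_k$.

Agent $i$ has a finite state $s_i$, a finite action $a_i$, a reward $r_i(s_i,a_i)\in[-1,1]$, and a tabular softmax policy $\pi_{\theta_i}(a_i\mid s_i)$. Next states are drawn independently from $P_i(\cdot\mid s_{N_i^1},a_i)$.

**Assumption 1.** For every $\theta$, the chain $X_t=(s(t),a(t))$ is irreducible and aperiodic.

Write $P$ for its kernel and $\nu[\cdot]$ for its stationary expectation, suppressing $\theta$. Norms are $L^2(\nu)$ for functions and Euclidean for vectors. Set
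$$J_j=\nu[r_j],\qquad J=\sum_jJ_j,\qquad Q_j=\sum_{t\ge0}P^t(r_j-J_j).$$
With the score $S_i=\nabla_{\theta_i}\log\pi_{\theta_i}(a_i\mid s_i)$, the policy gradient theorem (Sutton et al., 1999) reads
$$\nabla_iJ=\sum_j\nu[S_iQ_j].$$
For fixed distributions $\omega_i$ on local states, the fixed-state entropy is $\mathcal H_\omega=\sum_{i,s_i}\omega_i(s_i)\,\mathrm{Ent}(\pi_{\theta_i}(\cdot\mid s_i))$.

### 2.2 The Exponential Decay Property

Let $C_{ij}$ be the largest total variation change in $P_i$ caused by changing only $(s_j,a_j)$.

**Assumption 2.** For some $\rho\in(0,1)$, $\sum_jC_{ij}\le\rho$ for all $i$.

This is the condition used in both papers above. Under it, $Q_j$ is within
$$\varepsilon_k:=\frac{\rho^{k+1}}{1-\rho}$$
of a function of the local view $X_j^k=(s,a)_{N_j^k}$ (Lemma 4). Both assumptions hold throughout, including in our counterexamples.

### 2.3 Localized Critics and Linear Function Approximation

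Agent $j$ has features $\psi_j(X_j^k)$. Let $\Pi_j$ be the orthogonal projection onto their span. The *$m$-step TD critic* solves
$$\widehat Q_j=\Pi_j\Big(\sum_{t<m}P^t(r_j-J_j)+P^m\widehat Q_j\Big).\tag{1}$$
The form $\nu[f(I-P^m)f]$ vanishes only on constants, and $r_j-J_j$ has mean zero. Hence a solution exists and is unique up to a constant.

The papers above use $m=1$. For the *tabular* critic, $\Pi_j=\nu[\,\cdot\mid X_j^k]$. The feature error
$$\varepsilon_{\rm app}=\max_j\min_{w,c}\big\|\nu[Q_j\mid X_j^k]-\psi_j^\top w-c\big\|\tag{2}$$
is zero in that case.

The mean actor direction and its *bias per agent* are
$$\widehat g_i(\theta)=\sum_{j\in N_i^k}\nu[S_i\widehat Q_j],\qquad \mathcal B(\theta)=\frac1n\sum_i\|\widehat g_i-\nabla_iJ\|.$$
The *actor-critic flow* with entropy weight $\iota\ge0$ is
$$\dot\theta=\widehat g(\theta)+\iota\nabla\mathcal H_\omega(\theta).\tag{3}$$
For $m=1$ it is the small-stepsize limit of the sampled algorithm (Proposition 1).

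## 3 Impossibility Results

**The bootstrapping pitfall.** We first describe the mechanism informally.

A hidden fair sign travels along a path to $M$ *receivers*, whose rewards depend on it. The same sign biases $M$ *sensors*, each by $M^{-1/2}$. Next to each sensor is a *player*, who can pay to raise the sensor's reading. The readings have no effect on any reward.

Each receiver's critic sees the sensors before the sign enters its neighborhood. It therefore values the posterior mean of the sign, with weight about $\rho^k$. One player moves that posterior by about $M^{-1/2}$. Bootstrapping credits the player with this change in all $M$ critics, for a total of $\rho^k\sqrt M$.

Once the credit exceeds the cost, all players pay. The critics recalibrate to the higher readings, but the incentive persists. This is the signal-jamming effect of Holmström (1999). The next theorem realizes it at all scales in one bounded-degree network.

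**Theorem 1 (Failure at all radii from 2 to order $\log n$).** *Fix $\rho\in(0,1)$ and $m\ge1$. There is an integer $\Delta=\Delta(\rho,m)$ such that, for every $L\ge1$, some networked MDP has the following properties.*

1. *States are binary, degrees are at most $(m+5)\Delta$, and $\Delta^L\le n\le(m+8)\Delta^L$. Exactly $\Delta^L$ agents, the players, have more than one action. Their actions are $\pm1$, and the objective is linear in the policy:*
$$J=\sum_{\text{players }i}\Big(1-\sum_{s_i}\pi_{\theta_i}(+1\mid s_i)\Big).$$
2. *For $k\le1$, tabular $m$-step critics give $\widehat g=\nabla J$.*
3. *For every $2\le k\le2L+1$, they give $\mathcal B(0)\ge2^k/(4m+32)$. Moreover, every solution of (3) satisfies, for all players and states,*
$$\liminf_{\tau\to\infty}\ \log\frac{\pi_{\theta_i(\tau)}(+1\mid s_i)}{\pi_{\theta_i(\tau)}(-1\mid s_i)}\ \ge\ \frac{2^{k-1}}{\iota}.$$
*For $\iota=0$ the right side is $+\infty$, and $J$ converges to its infimum $-\Delta^L$.*

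The players need no coordination and no information to act optimally. The regularized objective is strictly concave in the policy whenever $\iota$ and the weights $\omega_i$ are positive. Yet for any fixed $\iota$, the learned policy approaches the worst one as $k$ grows.

Theorem 1 is consistent with the published bounds, since their constants grow with $n$. It shows that this growth cannot be removed.

**Theorem 2 (Lower bounds).** *Consider tabular critics.*

1. *There is an absolute constant $c>0$ with the following property. If $k\ge2$ and $M'\ge\max\{2k+4,\ 12(m+4)\rho^{-m-2}\}$, then some network with $M\le M'$ has*
$$\mathcal B(0)\ge c\,\rho^{k+6}\sqrt{M'\rho^m/m}.$$
2. *Let $m=1$ and $\kappa>\rho^{-2}$. For every large $k$ there is a network with $M_t\le\kappa^t$ for all $t\ge k$, and with degrees bounded in terms of $\rho$ and $\kappa$ only, such that $\mathcal B(0)$ is exponentially large in $k$. From $\theta=0$, the unregularized flow lowers $J$ by at least $n/20$ in unit time.*

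Both theorems are proved in Appendix B. Disjoint copies make $n$ arbitrarily large without changing $M$ or $\mathcal B$.

## 4 Algorithm and Analysis

Algorithm 1 is the method of Zhang et al. (2026), with the critic projection written explicitly. We take $\|\psi_j\|\le1$, $W\ge1$, $\|w_j^0\|\le W$ and $|\mu_j^0|\le1$.

> **Algorithm 1: Localized actor-critic.** For $t=0,1,\dots$, every agent $i$ does the following.
>
> 1. Observe $s_i(t+1)$ and draw $a_i(t+1)$ from $\pi_{\theta_i^t}$.
> 2. Set $\delta_i^t=r_i(X_t)-\mu_i^t+(\psi_i(X_{t+1})-\psi_i(X_t))^\top w_i^t$.
> 3. Set $\mu_i^{t+1}=\mu_i^t+\beta(r_i(X_t)-\mu_i^t)$ and $w_i^{t+1}=\mathrm{Proj}_{\|w\|\le W}(w_i^t+\beta\delta_i^t\psi_i(X_t))$.
> 4. Set $\theta_i^{t+1}=\theta_i^t+\alpha\big(S_i^{\theta^t}(X_t)\sum_{j\in N_i^k}\psi_j(X_t)^\top w_j^t+\iota\nabla_i\mathcal H_\omega(\theta^t)\big)$.

We use $\beta=h^2$ and $\alpha=h^6$, where $1/h$ is a positive integer.

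### 4.1 Analysis of the Critic

The usual bound on the error of a TD critic divides by a contraction gap. The actor, however, is affected only by the part of the error that is unpredictable one step earlier. That part can be bounded without any gap.

**Theorem 3 (Gap-free TD bound).** *Consider any finite irreducible aperiodic chain, any features and any $m\ge1$. The error $e=Q-\widehat Q$ of the fixed point (1) satisfies*
$$\mathbb E\,\mathrm{Var}\big(e(X_1)\mid X_0\big)=\|e\|^2-\|Pe\|^2\le\min_{w,c}\|Q-\psi^\top w-c\|^2,$$
*where $X_0\sim\nu$. Equality holds for an i.i.d. chain.*

*Proof.* The left side is unchanged when a constant is added to $Q$, so we may assume that $c=0$ attains the minimum. We have $Q=\sum_{t<m}P^t(r-J)+P^mQ$. Subtracting (1) gives
$$e=(I-\Pi)Q+\Pi P^me.\tag{4}$$
The two terms are orthogonal, and $\|\Pi P^me\|\le\|Pe\|$. Hence $\|e\|^2\le\|(I-\Pi)Q\|^2+\|Pe\|^2$.

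For an i.i.d. chain the left side is $\mathrm{Var}(e)$, which is at least the minimum. ∎

### 4.2 Analysis of the Actor with One-Step Critics

**Theorem 4 (Localization error).** *On every graph, for all features, all $\theta$ and all $m\ge1$,*
$$\mathcal B\le(1+\sqrt M)\,\varepsilon_k+\sqrt M\,\varepsilon_{\rm app},$$
$$\frac{\|\widehat g-\nabla J\|}{\sqrt n}\le2\sum_{t>k}\rho^t\sqrt{M_t}+\sqrt M\,\varepsilon_{\rm app}.$$

For tabular critics and $m=1$, this matches Theorem 2(1) up to a factor depending only on $\rho$. The worst-case bias is therefore $\Theta(\rho^k\sqrt M)$.

Since $M\le n$, a radius of order $\log n$ always makes the tabular bias small. By Theorem 1, no smaller order does so uniformly over bounded-degree networks.

For the sampled algorithm, let $\varepsilon_W$ be the supremum over $\theta$ of (2) with the minimum restricted to $\|w\|\le W$.

**Theorem 5 (Size-independent finite-sample guarantee).** *Let $\iota=0$. Suppose $M_t\le\kappa^t$ for all $t\ge k$, where $1\le\kappa<\rho^{-2}$. Let $N=h^{-3}$ and $T=KN$ for an integer $K\ge1$. Then Algorithm 1 satisfies*
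$$\frac1K\sum_{l<K}\frac{\mathbb E\|\nabla J(\theta^{lN})\|^2}{n}\le\frac{2\,\mathbb E[J(\theta^T)-J(\theta^0)]}{n\alpha T}+C\big((\kappa\rho^2)^k+M\varepsilon_W^2\big)+C(MW)^Ch,$$
*where $C$ depends only on $\rho$ and $\kappa$. For $T=h^{-7}$, the first and last terms sum to at most $(4+C(MW)^C)\,T^{-1/7}$.*

The error terms involve neither $n$ nor any feature eigenvalue or global mixing time. Because the left side is nonnegative, the inequality also limits how much reward the algorithm can lose. Paths and grids meet the growth condition for every $\rho$ once $k$ is large.

The next statement transfers the one-step counterexamples to the sampled algorithm.

**Proposition 1 (Small-stepsize limit).** *Fix an instance, an initial parameter, $\iota\ge0$ and $\tau>0$. Suppose that for every $\theta$ the one-step fixed points can be represented with weights of norm at most $W$. Then $\theta^{\lfloor\tau/\alpha\rfloor}$ converges in probability, as $h\to0$, to the solution of (3) at time $\tau$.*

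The hypothesis holds in our counterexamples for large $W$. In Theorem 2(2), with $\alpha T=1$, the first term on the right of Theorem 5 has a limit of at most $-1/10$. So for $\kappa\rho^2>1$, the inequality of Theorem 5 cannot hold with any localization term that vanishes as $k\to\infty$. **The threshold $\kappa\rho^2=1$ is sharp.**

### 4.3 Analysis of the Actor with Multi-Step Critics

A player gains nothing by changing a reading if the change has faded when the critic bootstraps.

**Theorem 6 (Multi-step remedy).** *On every graph, tabular $m$-step critics with $M\rho^m\le1/2$ satisfy $\mathcal B(\theta)\le4\varepsilon_k$ for all $\theta$. Consequently, the clipped flow $\dot\theta_i=\widehat g_i/\max\{1,\|\widehat g_i\|\}$ satisfies*
$$\frac1\tau\int_0^\tau\frac1n\sum_i\min\{\|\nabla_iJ\|,\|\nabla_iJ\|^2\}\,dt\le\frac{J(\theta(\tau))-J(\theta(0))}{n\tau}+12\varepsilon_k.$$

The remedy uses the same $k$-hop observations as before. On bounded-degree graphs it requires only $m=O(k)$.

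The length is asymptotically optimal. If $m\le(1-\epsilon)\log M/\log(1/\rho)$, then Theorem 2(1) gives a worst-case ratio $\mathcal B/\rho^k$ of at least $M^{\epsilon/2-o(1)}$.

**Limitations and Future Work.** The threshold is sharp in terms of neighborhood size at radii $t\ge k$. We do not determine the critical maximum degree. The counterexamples have very large constant degree and some edges that carry no influence. They also use agents with large outgoing influence, and it is open whether the failure persists when the column sums of $C$ are at most $\rho$ too.

The rate $T^{-1/7}$ is slower than the nearly $T^{-1/4}$ rate that Zhang et al. (2026) obtain with a contraction gap. For a full table, $W$ may be exponential in $M$. Theorem 6 concerns converged critics, and we have not proved a finite-sample version of it.

## References

- V. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.
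- S. Chakraborty, A. K. Rege, C. Monteleoni, L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.
- X. Chen, L. Zhao. Finite-time analysis of single-timescale actor-critic. *NeurIPS*, 2023.
- R. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 1970.
- W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.
- B. Holmström. Managerial incentive problems: a dynamic perspective. *Review of Economic Studies*, 1999.
- H. Kesten, B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics*, 1966.
- V. Konda, J. Tsitsiklis. On actor-critic algorithms. *SIAM Journal on Control and Optimization*, 2003.
- Y. Lin, G. Qu, L. Huang, A. Wierman. Multi-agent reinforcement learning in stochastic networked systems. *NeurIPS*, 2021.
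- R. Liu, A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.
- Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint, 2018.
- G. Qu, Y. Lin, A. Wierman, N. Li. Scalable multi-agent reinforcement learning for networked systems with average reward. *NeurIPS*, 2020.
- G. Qu, A. Wierman, N. Li. Scalable reinforcement learning for multiagent networked systems. *Operations Research*, 2022.
- R. Schapire, M. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 1996.
- S. Singh, T. Jaakkola, M. Jordan. Learning without state-estimation in partially observable Markovian decision processes. *ICML*, 1994.
- R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.
- H. Tian, Z. Chen, I. Paschalidis, A. Olshevsky. Bridging the gap between average and discounted TD learning. arXiv:2605.02103, 2026.
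- J. Tsitsiklis, B. Van Roy. Average cost temporal-difference learning. *Automatica*, 1999.
- D. Wang, P. Dai, W. Yu, W. Ren. Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces. arXiv:2607.18554, 2026.
- Y. Wu, W. Zhang, P. Xu, Q. Gu. A finite-time analysis of two time-scale actor-critic methods. *NeurIPS*, 2020.
- Y. Zhang, Y. Murthy, L. Shi, A. Wierman. Finite-sample convergence in networked average reward MARL: decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.
- Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. *POMACS*, 2023.

# Appendix

**Proof map.** Appendix B computes the critics in one family of networks and deduces Theorems 1 and 2. Appendix C proves Theorems 4 and 6. Appendix D proves Theorem 5 and Proposition 1. Appendices C and D use the elementary estimates collected in Appendix E.

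## A Related Work

**Networked MARL.** Localized critics were introduced by Qu, Wierman and Li (2022) and analyzed as state aggregation by Lin et al. (2021). For the average reward, Qu et al. (2020) bound the gradient error of $J/n$ using a contraction factor of the global chain. Zhang et al. (2026) is the closest work and supplies our model and algorithm. Other extensions treat regularized policy iteration (Zhang et al., 2023), weaker conditions for decay (Chakraborty et al., 2026), and continuous spaces (Wang et al., 2026). We know of no earlier sharp per-agent bias bound for localized TD, or example in which it reverses the gradient at all radii from 2 to order $\log n$.

**Temporal-difference learning.** The decomposition (4) is classical (Tsitsiklis and Van Roy, 1999), and Theorem 3 is a short consequence of it. Ollivier (2018) relates policy gradient bias to the Dirichlet norm and treats TD for reversible chains. Liu and Olshevsky (2021) and Tian et al. (2026) use that norm to analyze TD iterates. Our pathwise critic argument is in the spirit of Schapire and Warmuth (1996). The single-loop analyses of Wu et al. (2020) and Chen and Zhao (2023) assume a contraction gap. Proposition 1 is a two-timescale limit of the kind studied by Borkar (1997).

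**Other related work.** Bootstrapping is known to be biased under partial observation (Singh et al., 1994). Long returns with compatible features are known to remove gradient bias (Sutton et al., 1999; Konda and Tsitsiklis, 2003). What is new here is how the bias accumulates across a network and how long the returns must be. Our construction combines signal jamming with broadcasting on trees at the Kesten–Stigum scale (Kesten and Stigum, 1966; Evans et al., 2000).

## B Proofs of the Impossibility Results

### B.1 The Network

Let $d$ be the least multiple of $m$ that is at least $3$, so $d\le m+2$. Fix integers $L\ge1$ and $\Delta\ge2\rho^{-d}$, and put
$$\lambda=\frac1{4\sqrt\Delta},\qquad q=\frac{\rho^d}8,\qquad\eta=\frac1{\sqrt{2\rho^d\Delta}}\le\frac12.$$
An agent with state in $\{\pm1\}$ *copies $x$ with strength $\sigma$* if its next state has mean $\sigma x$. Rewards not specified below are zero.

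**Trunk.** Take a complete $\Delta$-ary tree with $L$ levels. The root has height $L$ and the lowest nodes have height $1$. The root draws a fresh fair sign at each step. Every other node copies its parent with strength $\lambda$.

**Gadgets.** Each node of height $1$, with state $x$, carries $\Delta$ gadgets. A gadget has $d+2$ agents:

- A pad $u$ draws a fresh fair sign. An agent $\bar u$ copies $u$ with strength $\rho$.
- The player has state $z\in\{\pm1\}$, action $a\in\{\pm1\}$ and reward $-a$. It copies $au$ with strength $\rho/2$.
- Agents $y_2,\dots,y_d$ have states in $\{0,1\}$. The last is the sensor. Their next states equal $1$ with the probabilities
$$y_2:\ \tfrac12+\tfrac\rho4z\bar u,\qquad y_l:\ \rho y_{l-1}+\tfrac{(1-\rho)\rho^d}4\quad(2<l<d),\qquad y_d:\ q(1+\eta x)+\tfrac{\rho^3}8y_{d-1}.$$

The pad makes the player's state uninformative about its past, which keeps the calculation exact for all policies.

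**Observers.** From each trunk node $v$, of height $H$, runs a path $v=c_0,c_1,\dots,c_{2H+1}=o_v$. A finite rooted tree, chosen later, hangs from $o_v$. Node $c_1$ copies $v$ with strength $\rho/2$. Every later node copies its parent with strength $\rho$. Some nodes of the tree below $o_v$ are receivers, whose reward is their state.

**Edges.** The graph contains all the dependence edges above. The *children* of a trunk node are its trunk children or, at height $1$, all agents in its gadgets. Join both $v$ and $o_v$ to every child of $v$.

Each row sum of $C$ is at most $\rho$, and all transition probabilities are positive. So Assumptions 1 and 2 hold.

### B.2 Independence and Distances

The trunk, observers and sensors form a tree under the parent relation. Let $D_l$ be the vector of states at depth $l$ in that tree. The sensors have depth $L$, as does the node $c_H$ of each observer. Let $U_i$ consist of the action and all non-sensor states of gadget $i$.

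**Lemma 1.** *For every policy, the stationary process has the following properties.*

1. *At a fixed time, all the blocks $D_l$ and $U_i$ are mutually independent. Each $z_i$ is a fair sign.*
2. *$D_L(t)$ is independent of $(z_i(0),a_i(0))$ unless $t=d$.*
3. *Condition on $z_i(0)$ and the state of the sensor's parent at time $d-1$. Changing $a_i(0)$ from $-1$ to $+1$ raises the probability that sensor $i$ equals $1$ at time $d$ by $\rho^{d+3}/32$.*
4. *Given the trunk and observer processes, the sensors at a fixed time are independent. Sensor $i$ equals $1$ with probability $q(\chi_i+\eta x)$, where $\chi_i\in[1,2]$ is a constant and $x$ is its parent's previous state.*

*Proof.* Define *generation $t$* to consist of the non-sensor tree states, with depth $l$ read at time $t+l$. Generations use disjoint noise. They are therefore independent of each other and of the processes $U_i$.

In a gadget, write $z(t+1)=a(t)u(t)\xi_t$ and $\bar u(t+1)=u(t)\xi_t'$. Here $\xi_t,\xi_t'$ are independent signs with means $\rho/2$ and $\rho$. Since $u(t)$ is a fresh fair sign, the $z(t)$ are i.i.d. fair and independent of all noise other than the pads. Also
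$$z(t+1)\bar u(t+1)=a(t)\xi_t\xi_t'.$$
Hence the vectors
$$K_t=\big(z(t),a(t),\xi_t,\xi_t',y_2(t+2),\dots,y_{d-1}(t+d-1)\big)$$
are independent across times and gadgets.

The block $U_i(t)$ is a function of $K_{t-d+1},\dots,K_{t+1}$. The sensor at time $t$ uses only $K_{t-d}$, generation $t-L$ and fresh noise. The remaining entries of $D_l(t)$ belong to generation $t-l$. This proves (1) and (2).

The action changes the mean of $y_2(2)$ by $\rho^3/4$. The following $d-3$ steps multiply this change by $\rho$ each, and the sensor multiplies it by $\rho^3/8$. This proves (3).

Finally, $\mathbb Ey_{d-1}\le\frac34\rho^{d-3}+\frac14\rho^d\le\rho^{d-3}$, which gives (4). ∎

Receivers have mean reward zero, so $J$ has the form stated in Theorem 1.

**Lemma 2.** *Let receiver $j$ lie $\ell$ levels below $o_v$, where $v$ has height $H$. Its distance to any gadget agent is at least $\ell+H$, with equality exactly for gadgets below $v$. Its distance to its ancestor $c_H$ is $\ell+H+1$.*

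*Proof.* All these paths pass through $o_v$. Give gadget agents height $0$, and give each observer the height of its trunk node. Every edge changes the height by at most one. Every descending edge goes from some $v'$ or $o_{v'}$ to a child of $v'$. This proves the first claim.

A route from $o_v$ to $c_H$ either follows the observer path for $H+1$ steps, or passes through $v$ and takes at least $H+2$ steps. ∎

### B.3 Sensitivity of the Posterior

**Lemma 3.** *Fix one generation together with its sensors. Let $v$ be a trunk node of height $H$, and let $Y$ be any set of depth-$L$ states that includes a sensor $i$ below $v$. Put $f(Y)=\mathbb E[x_v\mid Y]$. Let $\partial_if$ be the change in $f$ when sensor $i$ is switched from $0$ to $1$. Then*
$$\mathbb E\,\partial_if\ge\tfrac\eta2\lambda^{H-1}e^{-7H}.$$

*Proof.* The signs are fair and the copying channels are symmetric, so we may re-root the tree at $v$. For a trunk node $v'$, let $\Lambda_{v'}$ be half the log-likelihood ratio, for $x_{v'}=+1$ against $-1$, of the observations in its subtree. Then $f=\tanh\Lambda_v$.

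Each $\Lambda_{v'}$ is a sum over children. A trunk child $c$ contributes $F(\Lambda_c)$, where
$$F(x)=\operatorname{artanh}(\lambda\tanh x),\qquad\lambda e^{-2|x|}\le F'(x)\le1.$$
By Lemma 1(4), sensor $i$ contributes one of the two values
$$\zeta_1=\operatorname{artanh}\frac\eta{\chi_i},\qquad\zeta_0=-\operatorname{artanh}\frac{q\eta}{1-q\chi_i}.$$
These satisfy $\eta/2\le\zeta_1-\zeta_0\le1$.

We next bound $\mathbb E|\Lambda_{v'}|$. The KL divergence between the two conditional laws, in either order, is additive over children. By data processing, each child contributes at most the divergence of its own channel.

- A channel of strength $\sigma\le1/2$ has divergence $\sigma\log\frac{1+\sigma}{1-\sigma}\le3\sigma^2$. Thus the at most $\Delta+1$ trunk neighbors contribute at most $1$ in total, and the observer contributes at most $1$.
- By the $\chi^2$ bound, each sensor contributes at most $(2q\eta)^2/(q/4)=1/\Delta$.

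The divergence is at most $3$, so $\mathbb E[x_{v'}\Lambda_{v'}]\le3/2$. Also $\mathbb Ee^{-2x_{v'}\Lambda_{v'}}=1$. By Markov's inequality, the negative part of $x_{v'}\Lambda_{v'}$ then has mean at most $1/2$. Therefore $\mathbb E|\Lambda_{v'}|\le5/2$.

Now move the sensor's contribution continuously from $\zeta_0$ to $\zeta_1$. On the $H$ trunk nodes from the sensor to $v$, each $\Lambda_{v'}$ stays within $1$ of its realized value. The chain rule gives
$$\partial_if\ge\tfrac\eta2\lambda^{H-1}\exp\Big(-2\sum_{v'}(|\Lambda_{v'}|+1)\Big).$$
Jensen's inequality completes the proof. ∎

### B.4 The Direction Seen by a Player

Fix a player $i$ and a state $z$. Define
$$\mathrm{gap}(\phi)=\nu[\phi\mid z_i=z,a_i=+1]-\nu[\phi\mid z_i=z,a_i=-1],\qquad G=\sum_{j\in N_i^k}\mathrm{gap}(\widehat Q_j).$$
With $p=\pi_{\theta_i}(+1\mid z)$, the corresponding coordinates of the actor direction are
$$\widehat g_i(z,\pm1)=\pm\tfrac12p(1-p)G.\tag{5}$$
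The true gradient has the same form with $G$ replaced by $-2$.

**Proposition 2.** *Let $v_H$ be the trunk node of height $H$ above gadget $i$. Let $R_H$ be the number of receivers exactly $k-H$ levels below $o_{v_H}$. With $c_0=10^{-6}$, for every policy,*
$$G+2\ge\rho^{k+5+m/2}\sum_{H=1}^LR_H\Big(\frac{c_0\rho}{\sqrt\Delta}\Big)^H.$$
*If no receiver lies in $N_i^k$, then $G=-2$.*

*Proof.* Fix $j\in N_i^k$ and write $\Pi=\Pi_j$. Define
$$\phi_t=\Pi P^t(r_j-J_j)\quad(0\le t<m),\qquad\phi_{t+m}=\Pi P^m\phi_t.$$
State transition probabilities are positive, so $P$ strictly contracts the range $\max\phi-\min\phi$, uniformly in $\theta$. Conditional expectation does not increase that range, and each $\phi_t$ has mean zero. Hence $\widehat Q_j=\sum_t\phi_t$ converges and solves (1). It is bounded uniformly in $\theta$, as Proposition 1 requires.

*Critics of players.* For a player $j$, the function $P(r_j-J_j)$ is a multiple of $a_ju_j$, and $P(a_ju_j)=0$. Also $\Pi(a_ju_j)$ equals $a_ju_j$ if $k\ge1$ and $0$ if $k=0$. Thus $\widehat Q_j$ is $-a_j$ plus a multiple of $a_ju_j$ and a constant. Its gap is $-2$ if $j=i$, and $0$ otherwise. Agents with zero reward contribute nothing.

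*Critics of receivers.* Let $j$ be $\ell$ levels below $o_v$, where $v$ has height $H$. The function $P^tr_j$ is a multiple of the state of the $t$-th ancestor of $j$, or zero if there is none. So $\phi_t=P^tr_j$ for $t\le k$. These terms have gap zero by Lemma 1(1).

Let $\mathcal U_0$ be the space of functions of $D_0,\dots,D_{L-1}$. Let $\mathcal U$ be the space of functions of these blocks and all the $U_{i'}$. Both spaces are invariant under $P$ and, by independence of the blocks, under $\Pi$. Functions in $\mathcal U_0$ have gap zero, and $P^tr_j\in\mathcal U_0$ for $t>\ell+H+1$.

By Lemma 2, $k\ge\ell+H$. If $k>\ell+H$, then every $\phi_t$ with $t>k$ lies in $\mathcal U_0$. So $\mathrm{gap}(\widehat Q_j)=0$.

Suppose $k=\ell+H$. Then gadget $i$ is below $v$ and lies entirely in $N_j^k$, while $c_H\notin N_j^k$. Let $Y$ be the depth-$L$ states in $N_j^k$, and take $f$ from Lemma 3. Within a generation, $x_{c_H}$ is independent of $Y$ given $x_v$. Hence
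$$\phi_{k+1}=\rho^{k+1}\Pi x_{c_H}=\tfrac12\rho^{k+1+H}f(Y).$$
Terms with $t>k+1$ and $t\not\equiv k+1\pmod m$ lie in $\mathcal U_0$. Therefore
$$\mathrm{gap}(\widehat Q_j)=\tfrac12\rho^{k+1+H}\sum_{l\ge0}\mathrm{gap}\big((\Pi P^m)^lf\big).$$

Let $A=\nu[\,\cdot\mid U_i]$. The gap of $\phi$ depends only on $A\phi$. Since the gadget lies in $N_j^k$, we have $A\Pi=A$. The process $U_i$ is a Markov chain independent of the other processes that define $\mathcal U$, so $AP=PA$ on $\mathcal U$. As $P^mf\in\mathcal U$, for $l\ge1$ we get
$$A(\Pi P^m)^lf=P^{m(l-1)}AP^mf=AP^{ml}f.$$
By Lemma 1(2), only the term with $ml=d$ has nonzero gap. The sensor's parent and the other entries of $Y$ are independent of player $i$. So Lemma 1(3) and Lemma 3 give
$$\mathrm{gap}(\widehat Q_j)=\frac{\rho^{k+1+H}}2\cdot\frac{\rho^{d+3}}{32}\,\mathbb E\,\partial_if\ge\frac{\rho^{k+4+d/2}}{32\sqrt2}\Big(\frac\rho{4e^7\sqrt\Delta}\Big)^H.$$
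Use $d\le m+2$ and $128\sqrt2\,e^7<10^6$, then sum over receivers. ∎

### B.5 Proof of Theorem 1

Choose an even $\Delta\ge\max\{8,2\rho^{-d}\}$ with $c_0\rho^{9+m/2}\sqrt\Delta\ge32$. Below each $o_v$ of height $H$, hang a complete $(\Delta/2)$-ary tree of depth $H$, and give each leaf one further child. The last two levels are receivers.

The degrees are at most $(d+3)\Delta$, and
$$n\le(d+2)\Delta^L+\sum_{H=1}^L\Delta^{L-H}\big(2H+2+3(\Delta/2)^H\big)\le(d+6)\Delta^L.$$
This proves (1).

Receivers are at distance at least $2$ from players. So $G=-2$ when $k\le1$, which proves (2).

For $2\le k\le2L+1$, take $H=\lfloor k/2\rfloor$. Then $R_H=(\Delta/2)^H$, and Proposition 2 gives
$$G+2\ge\rho^{6+m/2}\big(c_0\rho^3\sqrt\Delta/2\big)^H\ge16^H\ge2^k+2.$$
At $\theta=0$, equation (5) shows that every player has bias at least $2^k/4$. Players form at least a fraction $1/(m+8)$ of the agents, which gives the bound on $\mathcal B(0)$.

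The logit difference $x=\log(p/(1-p))$ evolves under (3) as
$$\dot x=p(1-p)\big(G-2\iota\,\omega_i(z)\,x\big).$$
The right side is bounded below by a positive constant on each compact subset of $\{x<2^{k-1}/\iota\}$. This proves (3). ∎

### B.6 Proof of Theorem 2

**Part 1.** Take $L=1$ and $\Delta=\lfloor M'/(4d+8)\rfloor\ge2\rho^{-d}$. Below $o_v$, hang a path of length $k-2$ whose endpoint has $(d+2)\Delta$ receivers as children.

Then $n=2(d+2)\Delta+k+2\le M'$ and $R_1=(d+2)\Delta\ge M'/8$. By (5) and Proposition 2,
$$\mathcal B(0)\ge\frac\Delta n\cdot\frac{R_1}4\cdot\frac{c_0\rho^{k+6+m/2}}{\sqrt\Delta}\ge\frac{c_0}{32}\rho^{k+6}\sqrt{\Delta\rho^m}.$$
Finally, $\Delta\ge M'/(40m)$.

**Part 2.** Choose $\kappa'\in(\rho^{-2},\kappa)$ and $\epsilon\in(0,1/2)$ with $\rho(\kappa')^{1/2-\epsilon}>1$. Choose $\Delta\ge\max\{8,2\rho^{-3},\kappa^2\}$ with $c_0\rho\ge\Delta^{-\epsilon}$. Put $L=\lfloor k\log\kappa'/\log\Delta\rfloor\le k/2$.

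Only the root's observer has a tree below it. That tree is a path of length $k-2L$ followed by a complete $\Delta$-ary tree of depth $L$, whose leaves are receivers. For large $k$,
$$n\le8\Delta^L+k\le10\Delta^L\le\kappa^k.$$
Proposition 2 gives, for every policy,
$$G+2\ge\rho^{k+6}\Delta^{L(1/2-\epsilon)}\ge\rho^6\Delta^{-1/2}\big(\rho(\kappa')^{1/2-\epsilon}\big)^k.$$
At least a tenth of the agents are players, so $\mathcal B(0)$ grows exponentially. Since $\dot x=p(1-p)G$, every $p$ exceeds $3/4$ at time $1$ when $k$ is large. At that time $J\le-n/20$, whereas $J(0)=0$. ∎

## C Proofs of the Localization Bounds

With $e_j=Q_j-\widehat Q_j$, write
$$\nabla_iJ-\widehat g_i=\underbrace{\sum_{j\in N_i^k}\nu[S_ie_j]}_{I_i}+\underbrace{\sum_{j\notin N_i^k}\nu[S_iQ_j]}_{O_i}.$$
Lemmas 4 and 5 give $\|O_i\|\le\sum_{t>k}v_i^t$, where $v_i^t=\sum_j(C^t)_{ji}$. We have $\sum_iv_i^t\le n\rho^t$ and $v_i^t\le M_t\rho^t$, so $\|v^t\|\le\rho^t\sqrt{nM_t}$. Therefore
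$$\frac1n\sum_i\|O_i\|\le\varepsilon_k,\qquad\frac{\|O\|}{\sqrt n}\le\sum_{t>k}\rho^t\sqrt{M_t}.\tag{6}$$

**Proof of Theorem 4.** Apply Lemma 5(1) with $F=e_j(X_1)$ and $F_0=Pe_j(X_0)$. Theorem 3, Lemma 4(2) and Pythagoras give
$$\sum_i\|\nu[S_ie_j]\|^2\le\|e_j\|^2-\|Pe_j\|^2\le\varepsilon_k^2+\varepsilon_{\rm app}^2.$$
By Cauchy–Schwarz,
$$\sum_i\|I_i\|^2\le M\sum_j\sum_i\|\nu[S_ie_j]\|^2\le nM(\varepsilon_k^2+\varepsilon_{\rm app}^2).\tag{7}$$
Combine (6) and (7). For the second claim, use $\sqrt M\varepsilon_k\le\sum_{t>k}\rho^t\sqrt{M_t}$. ∎

**Proof of Theorem 6.** Fix $j$ and drop its index. Write $e=Q^{>k}+u$, where $Q^{>k}$ is the tail in Lemma 4(2) and $u$ depends only on $X_j^k$. Equation (4) becomes
$$u=-\Pi Q^{>k}+\Pi P^mQ^{>k}+\Pi P^mu.$$
Conditional expectation does not increase $\mathrm{sp}$, and $\mathrm{Lip}(u)\le M\,\mathrm{sp}(u)$. Lemma 4 gives
$$\mathrm{sp}(u)\le4\varepsilon_k+M\rho^m\,\mathrm{sp}(u).$$
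Hence $\mathrm{sp}(u)\le8\varepsilon_k$ and $\mathrm{Lip}(P^me)\le\rho^m(2+8M)\varepsilon_k\le5\varepsilon_k$.

For $i\in N_j^k$, the score $S_i$ is a function of $X_j^k$. So (4) gives $\nu[S_ie]=\nu[S_iP^me]$. By Lemma 5(2), the norms of these vectors sum to at most $\frac52\varepsilon_k$. Summing over $j$ and using (6) yields $\mathcal B\le4\varepsilon_k$.

The function $\varphi(x)=\min\{x,x^2\}$ is $2$-Lipschitz on $[0,\infty)$, and $\|\dot\theta_i\|\le1$. Thus
$$\langle\nabla_iJ,\dot\theta_i\rangle\ge\varphi(\|\widehat g_i\|)-\|\widehat g_i-\nabla_iJ\|\ge\varphi(\|\nabla_iJ\|)-3\|\widehat g_i-\nabla_iJ\|.$$
Sum over $i$ and integrate. ∎

## D Finite-Sample Convergence Proof

Here $C$ denotes constants depending only on $\rho$ and $\kappa$, and $\Xi$ denotes quantities of the form $C(MW)^C$. Both may change between lines.

Divide time into epochs of length $N=h^{-3}$. Fix an epoch starting at $t_0$, condition on the history through $X_{t_0}$, and put $\vartheta=\theta^{t_0}$. The objects $P,\nu,Q_j,J_j,S_i$ refer to $\vartheta$. Write $\mathsf E$ for conditional expectation averaged over the times $t$ in the epoch.

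Each actor step has norm at most $\sqrt2\alpha MW$, so $\|\theta^t-\vartheta\|_*\le\Xi h^3$ throughout the epoch. By Lemma 6,
$$|\mathsf E\,\phi(X_t)-\nu[\phi]|\le\Xi h^3\,\mathrm{Lip}(\phi).\tag{8}$$
The same bound holds with $X_{t+1}$ in place of $X_t$.

### D.1 Convergence of the Critic

Fix $j$ and drop its index, so that here $J$ means $J_j$. Choose $\|w^*\|\le W$ and $c$ such that $b=Q-\psi^\top w^*-c$ has mean zero and
$$\|b\|^2\le\varepsilon^2:=\varepsilon_k^2+\varepsilon_W^2.$$
Then $\|b\|_\infty+\mathrm{Lip}(b^2)\le\Xi$. Define
$$f_t=\psi^\top(w^t-w^*),\qquad Z_t=f_t(X_{t+1})-f_t(X_t),\qquad\zeta_t=Q(X_{t+1})-PQ(X_t).$$
By Lemmas 4 and 6, $|\zeta_t|\le C$, and its conditional mean given the history through $X_t$ is at most $\Xi h^3$ in absolute value.

*The average-reward estimate.* By the Poisson equation, $\tilde\mu^t=\mu^t-J+\beta Q(X_t)$ satisfies
$$\tilde\mu^{t+1}=(1-\beta)\tilde\mu^t+\beta\zeta_t+\beta^2Q(X_t).$$
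Unroll this recursion. The initial term averages to at most $C/(\beta N)=Ch$. The martingale part has $L^2$ norm at most $C\sqrt\beta=Ch$. The rest is at most $\Xi h^2$. Thus $\mathsf E|\mu^t-J|\le\Xi h$.

*The weights.* Projection is nonexpansive and $|\delta^t|\le4W$, so
$$\|w^{t+1}-w^*\|^2\le\|w^t-w^*\|^2+2\beta\delta^tf_t(X_t)+16\beta^2W^2.$$
Summing over the epoch gives
$$-\mathsf E[\delta^tf_t(X_t)]\le\Xi h.\tag{9}$$
The TD error decomposes as
$$\delta^t=\zeta_t+(J-\mu^t)+\big(b(X_t)-b(X_{t+1})\big)+Z_t.$$
The first two terms contribute at most $\Xi h$ in absolute value to (9). For the other two, use the identities
$$Z_tf_t(X_t)=-\tfrac12Z_t^2+\tfrac12\big[f_t^2(X_{t+1})-f_t^2(X_t)\big],$$
$$\big(b(X_t)-b(X_{t+1})\big)f_t(X_t)=b(X_{t+1})Z_t-\big[(bf_t)(X_{t+1})-(bf_t)(X_t)\big].$$
Since $\|f_{t+1}-f_t\|_\infty\le4W\beta$, the bracketed terms telescope to averages of size at most $\Xi h^2$. By Young's inequality and (8),
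$$\tfrac12\mathsf EZ_t^2\le\mathsf E[b(X_{t+1})Z_t]+\Xi h\le\tfrac14\mathsf EZ_t^2+\varepsilon^2+\Xi h.$$
Consequently,
$$\mathsf EZ_t^2\le4\varepsilon^2+\Xi h.\tag{10}$$

### D.2 Convergence of the Actor

Let $\bar g$ be the $\mathsf E$-average of the sampled actor direction. Split each critic as $\psi_j^\top w_j^*+f_{j,t}$.

For the first part, replace $S_i^{\theta^t}$ by $S_i$ and apply (8). For the second, shift time by one step and replace $(\theta^{t+1},f_{j,t+1})$ by $(\theta^t,f_{j,t})$. Then subtract $f_{j,t}(X_t)$, which is uncorrelated with the next score. These changes cost at most $\Xi h^2$, so
$$\bar g_i=\sum_{j\in N_i^k}\Big(\nu[S_iQ_j]-\nu[S_ib_j]+\mathsf E\big[S_i^{\theta^t}(X_{t+1})Z_{j,t}\big]\Big)+O(\Xi h^2).$$
For each $j$, Lemma 5(1) bounds the sums over $i$ of the squared norms of the last two terms by $\varepsilon^2$ and $\mathsf EZ_{j,t}^2$. Apply Cauchy–Schwarz as in (7), and use (6) and (10). This gives
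$$\tfrac1n\|\bar g-\nabla J(\vartheta)\|^2\le C\big((\kappa\rho^2)^k+M\varepsilon_W^2\big)+\Xi h.\tag{11}$$

### D.3 Overall Convergence

**Proof of Theorem 5.** By Lemma 7, linearizing $J$ over one epoch incurs an error of at most $n\Xi h^4$. Since $\alpha N=h^3$,
$$\mathbb EJ(\theta^{t_0+N})-J(\vartheta)\ge\alpha N\big(\langle\nabla J(\vartheta),\bar g\rangle-n\Xi h\big).$$
Use $2\langle v,\bar g\rangle\ge\|v\|^2-\|\bar g-v\|^2$ with $v=\nabla J(\vartheta)$. Insert (11), take total expectations and sum over epochs. The last assertion follows from $|J|\le n$. ∎

**Proof of Proposition 1.** Constants may now depend on the instance and on $\iota$. The entropy gradient is bounded and Lipschitz, so (8), (9) and the estimate for $\mu^t$ still hold.

In Section D.1, take $w^*$ to represent the TD fixed point at $\vartheta$. Then $\delta^t=\delta_*^t+(J-\mu^t)+Z_t$, where
$$\delta_*^t=r(X_t)-J+\widehat Q(X_{t+1})-\widehat Q(X_t).$$
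By (1), the vector $\Phi=(r-J+P\widehat Q-\widehat Q)\psi$ has $\nu[\Phi]=0$. After the first $1/h$ steps of the epoch, Lemma 6 gives
$$\mathbb E[\delta_*^tf_t(X_t)]=\mathbb E\langle\Phi(X_t),w^{t-1/h}-w^*\rangle+O(h)=O(h+\rho^{1/h}).$$
The first $1/h$ steps contribute $O(h^2)$ to the epoch average. So (9) yields $\mathsf EZ_t^2=O(h)$. The calculation in Section D.2 then gives $\bar g=\widehat g(\vartheta)+O(\sqrt h)$ for the critic part of the direction.

Each epoch is therefore an Euler step of (3) of length $h^3$, with drift error $O(\sqrt h)$ and bounded martingale noise. Up to time $\tau$ the iterates stay in a fixed bounded set. The vector field is smooth there, because (1) is a linear system with smooth coefficients that is nonsingular modulo constants. Doob's inequality and Gronwall's inequality finish the proof. ∎

## E Auxiliary Lemmas

Let $\mathrm{osc}_i(f)$ be the largest change in $f$ caused by changing only $(s_i,a_i)$. Define
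$$\mathrm{Lip}(f)=\sum_i\mathrm{osc}_i(f),\qquad\mathrm{sp}(f)=\max f-\min f\le\mathrm{Lip}(f),\qquad\|\theta\|_*=\max_i\|\theta_i\|.$$
Softmax scores have norm at most $\sqrt2$ and are $1$-Lipschitz in $\theta_i$. Softmax policies are $1$-Lipschitz in total variation. The first lemma is the standard estimate of Dobrushin (1970).

**Lemma 4.**

1. *$\mathrm{osc}_l(Pf)\le\sum_i\mathrm{osc}_i(f)C_{il}$. In particular, $\mathrm{Lip}(Pf)\le\rho\,\mathrm{Lip}(f)$ and $\mathrm{osc}_i(P^tr_j)\le2(C^t)_{ji}$.*
2. *The tail $Q_j^{>k}=\sum_{t>k}P^t(r_j-J_j)$ has $\mathrm{Lip}(Q_j^{>k})\le2\varepsilon_k$, and $Q_j-Q_j^{>k}$ depends only on $X_j^k$. Hence $\|Q_j-\nu[Q_j\mid X_j^k]\|\le\varepsilon_k$.*

*Proof.* Each row of $P$ is a product measure. Changing coordinate $l$ changes its $i$-th factor by at most $C_{il}$ in total variation. Replacing the factors one at a time proves (1).

For (2), sum over $t$, noting that $(C^t)_{ji}=0$ when $i\notin N_j^t$. A function with range $2\varepsilon_k$ is within $\varepsilon_k$ of a constant. ∎

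**Lemma 5.**

1. *Suppose the actions are drawn from the policy that defines the scores. If $F_0$ is determined before that draw, then $\sum_i\|\mathbb E[S_iF]\|^2\le\mathbb E(F-F_0)^2$ for every $F$.*
2. *$\|\nu[S_if]\|\le\mathrm{osc}_i(f)/2$.*

*Proof.* Given the state and the past, the variables $\langle v_i,S_i\rangle$ are independent and centered, with variances at most $\|v_i\|^2$. If $\sum_i\|v_i\|^2\le1$, their sum has second moment at most $1$ and is uncorrelated with $F_0$. Cauchy–Schwarz and a supremum over $v$ prove (1).

For (2), condition on everything except $a_i$. The conditional standard deviation of $f$ is at most $\mathrm{osc}_i(f)/2$. ∎

**Lemma 6.** *Suppose $X_{t+1}\sim P_{\theta^t}(X_t,\cdot)$, where the $\theta^t$ are adapted to a filtration $\mathcal F_t$ and $\|\theta^t-\vartheta\|_*\le\delta$. Then*
$$\big|\mathbb E[f(X_{t+l})\mid\mathcal F_t]-P_\vartheta^lf(X_t)\big|\le\frac{\delta\,\mathrm{Lip}(f)}{1-\rho},\qquad\big|P_\vartheta^lf-\nu_\vartheta[f]\big|\le\rho^l\,\mathrm{Lip}(f).$$

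*Proof.* Replacing one policy at a time gives $\|(P_\theta-P_\vartheta)f\|_\infty\le\delta\,\mathrm{Lip}(f)$. Apply this to $P_\vartheta^sf$ for $s<l$, telescope, and use Lemma 4(1). The second bound follows from $\mathrm{sp}\le\mathrm{Lip}$ and Lemma 4(1). ∎

**Lemma 7.** *Under the growth condition of Theorem 5, if $\|\theta-\vartheta\|_*\le\delta$, then*
$$\frac1n\sum_i\|\nabla_iJ(\theta)-\nabla_iJ(\vartheta)\|\le C(M\delta)^{1/3},$$
*where $C$ depends only on $\rho$ and $\kappa$.*

*Proof.* Write $\nabla_iJ=\sum_{j,t}\nu[S_iP^tr_j]$. For fixed $j$ and $t$, Lemmas 4 and 5 show that only $i\in N_j^t$ contribute, and that the norms of their terms sum to at most $\rho^t$.

Apply Lemma 6 with a constant parameter. It gives $\|P_\theta^tr_j-P_\vartheta^tr_j\|_\infty\le C\delta$ and, letting $l\to\infty$, $|\nu_\theta[f]-\nu_\vartheta[f]|\le C\delta\,\mathrm{Lip}(f)$. For a unit vector $v$, the function $\langle v,S_i\rangle P^tr_j$ has $\mathrm{Lip}\le C$. So each term changes by at most $C\delta$.

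Since $M_t\le M\kappa^t$ for all $t\ge0$, the quantity to be bounded is at most
$$C\sum_t\min\{\rho^t,M_t\delta\}\le C\sum_t\rho^{2t/3}(M_t\delta)^{1/3}\le C(M\delta)^{1/3}\sum_t(\kappa\rho^2)^{t/3}.$$
The last series converges because $\kappa\rho^2<1$. ∎
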